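# No Single-Letter Formula for the Optimal Reliability Function of Quantum Soft Covering at Rényi Orders Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qiu and Zhang determined the reliability function of quantum soft covering for i.i.d. random codebooks under the sandwiched Rényi divergence of order $\alpha\ge2$. One term of their formula contains a mixed-order Rényi mutual information. We ask how much of this term survives when the codebook is chosen optimally, with messages still uniform. For every $\alpha>2$ we answer this up to constant factors for an explicit family of channels with nine inputs and a six-dimensional output, at rates between $\log\frac32$ and $\frac12\log3$. The family has a bias $t\in(0,1)$, a large strength $\Lambda$, and a parameter $\varepsilon$ that is taken small last. The mixed-order term lowers the exponent of random codebooks by order $\Lambda\varepsilon$. For optimal codebooks the loss has order $\Lambda^{1/(2d)}\varepsilon$ if $t$ is algebraic of degree $d\ge2$, and it is $O(\varepsilon)$ if $t$ is rational or transcendental. Consequently, the optimal reliability function has no single-letter formula with bounded auxiliary systems: it is not definable in the real exponential field. The same holds for the resolvability of three-input qubit channels under the mixed-order divergence.

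## 1 Introduction

Quadratic trace functionals turn questions about mixtures of quantum states into questions about Gram matrices. For a faithful state $\sigma$ and $s\in[0,1]$, consider the inner product
$$\langle A,B\rangle=\operatorname{Tr}A^\dagger\sigma^{-s}B\sigma^{s-1},$$
which underlies the quantum $\chi^2$-divergences of [2]. Two states have a nonnegative inner product if $s=\frac12$, or if they commute with $\sigma$. Otherwise the inner product can be negative, and the states can cancel in a mixture.

Li, Qiu and Zhang [1] showed that the case $s=1/\alpha$ governs quantum soft covering. They defined the mixed-order divergence $D_2^{(\alpha)}(\rho\|\sigma)=\log\langle\rho,\rho\rangle$. Under the sandwiched Rényi divergence of order $\alpha\ge2$, they proved that i.i.d. random codebooks of rate $R>I_\alpha$ have the exponent
$$E_{\rm iid}=\min\bigl\{R-I_2^{(\alpha)},\ (\alpha-1)(R-I_\alpha)\bigr\}.\tag{1}$$
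Here $I_\alpha$ and $I_2^{(\alpha)}$ are the sandwiched and mixed-order mutual informations. Their second open problem includes finding the exact reliability function for resolvability, where the codebook may be designed. We study this problem for a fixed product target and write $E^\star$ for the best exponent over all codebooks.

A designed codebook can group words that cancel one another. Its multiplicities are integers, so the quality of the cancellation is a question of Diophantine approximation. For each $\alpha>2$ we obtain the following results.

1. **The extent of the improvement (Sect. 5).** We construct channels $W_{t,\Lambda,\varepsilon}$ with nine inputs and a six-dimensional output. Fix $\log\frac32<R<\frac12\log3$ and put $r=R-\log\frac32$. For large $\Lambda$ and then small $\varepsilon$, the losses in the exponent are as follows, with implied constants depending only on $t$ (Theorem 6).

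   | bias $t\in(0,1)$ | $r-E_{\rm iid}$ | $r-E^\star$ |
   |---|---|---|
   | rational | $\asymp\Lambda\varepsilon$ | $O(\varepsilon)$ |
   | algebraic of degree $d\ge2$ | $\asymp\Lambda\varepsilon$ | $\asymp\Lambda^{1/(2d)}\varepsilon$ |
   | transcendental | $\asymp\Lambda\varepsilon$ | $O(\varepsilon)$ |

   For a commuting family with the same $E_{\rm iid}$ to first order in $\varepsilon$, we show instead that $E^\star=E_{\rm iid}$ for every $t$ and small $\varepsilon$.

2. **No single-letter formula (Sect. 5).** At each rate in this interval, $E^\star$ is not a definable function of the channel and its prior in the real exponential field (Corollary 7). This excludes every finite expression in traces, powers, logarithms and optimizations over auxiliary systems of bounded size.

3. **Mixed-order resolvability (Sect. 6).** The least rate at which the error $D_2^{(\alpha)}$ can vanish has no such formula either, already for three inputs and a qubit output (Theorem 13).

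*Prior works.* For random codebooks, the trace-distance exponent was bounded in [3] and determined in [4]. Sandwiched strong converse exponents appear in [5]. For designed codebooks, the trace-distance resolvability of classical-quantum channels was found in [6], and classical Rényi resolvability in [7, 8]. All these results have single-letter form.

The closest earlier work is by He, Pradhan and Winter [9]. They used Diophantine approximation to show that, for noiseless classical channels under total variation, the optimal exponent distinguishes rational from irrational targets. There the codebook outnumbers the typical words, and the target probabilities themselves must be rounded. Our rates are below half the input entropy and can be arbitrarily close to $I_\alpha$. Transcendental parameters here behave like rational ones, and the effect also appears in a first-order rate.

Finite-letter capacity formulas have been ruled out for channels with memory [10]. Logical definitions of single-letter formulas are discussed in [11], and o-minimality is applied to a channel capacity in [12]. Our codes combine the idea of antithetic sampling [13] with Poissonization, used for soft covering in [14], and with a moment bound from [1]. The number-theoretic tools are the classical arguments of Dirichlet and Liouville; see [15].

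Sect. 2 fixes notation, and Sect. 3 records properties of the inner product. Sect. 4 contains the coding and Diophantine estimates. Sects. 5 and 6 treat the reliability function and the resolvability. Sect. 7 lists questions that remain open.

## 2 Preliminaries

### 2.1 Basic Notation

Alphabets and dimensions are finite, and $\log$ has base $2$. Unless stated otherwise, $\alpha\in(2,\infty)$ and $s=1/\alpha$.

An *ensemble* $V=(P,(\rho^x)_{x\in\mathcal X})$ is a classical-quantum channel together with a prior. We assume that its mean $\sigma=\sum_xP(x)\rho^x$ is faithful. For $A\ge0$ and a state $\rho$, put
$$Q_\alpha(A\|\sigma)=\operatorname{Tr}\bigl(\sigma^{\frac{s-1}2}A\sigma^{\frac{s-1}2}\bigr)^\alpha,\qquad D_\alpha(\rho\|\sigma)=\frac{\log Q_\alpha(\rho\|\sigma)}{\alpha-1}.$$
The mutual informations in (1) are
$$I_\alpha(V)=\frac1{\alpha-1}\log\sum_xP(x)Q_\alpha(\rho^x\|\sigma),\qquad I_2^{(\alpha)}(V)=\log\sum_xP(x)\langle\rho^x,\rho^x\rangle.$$
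Both are additive under tensor products of ensembles.

For a word $x\in\mathcal X^n$, let $\rho^x=\bigotimes_i\rho^{x_i}$. A *cluster* is a nonempty multiset of words, that is, a nonzero function $v:\mathcal X^n\to\mathbb Z_{\ge0}$. We write
$$|v|=\sum_xv(x),\qquad\rho[v]=\sum_xv(x)\rho^x.$$
A *codebook* $\mathcal C$ is a multiset of $M$ words used with equal probabilities. We denote the average over its words by $\operatorname{av}_{\mathcal C}$. Its output is $\rho^{\mathcal C}=\operatorname{av}_{\mathcal C}\rho^x$.

### 2.2 Single-Letter Formulas

Ensembles of fixed size form a subset of a Euclidean space. A function $F$ on them is *definable* if the set $\{(V,y):y\le F(V)\}$ is described by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with arbitrary real constants.

Spectral decompositions of matrices of fixed size are first-order expressible. Hence every finite expression built from matrix products, tensor products, traces, real powers and logarithms is definable. Case distinctions preserve definability. So do suprema and infima over real parameters, and over auxiliary distributions, states or channels of bounded size. The expression may depend arbitrarily on $\alpha$, $R$ and the dimensions. Formula (1) is an example.

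## 3 The Mixed-Order Inner Product

In this section $\alpha\ge2$. In an eigenbasis of $\sigma$, with eigenvalues $\lambda_i$, define
$$\|A\|^2=\langle A,A\rangle=\sum_{i,j}|A_{ij}|^2\lambda_i^{-s}\lambda_j^{s-1},\qquad\|Z\|_*^2=\sum_{i,j}|Z_{ji}|^2\lambda_i^{s}\lambda_j^{1-s}.$$
On a tensor product we use the product reference state. The inner product and both norms are then multiplicative, and $\|\mathbb 1\|_*=1$.

**Proposition 1.** *Let $\mathcal C$ be a codebook of length $n$, and let $\chi=\|\rho^{\mathcal C}-\sigma^{\otimes n}\|$.*

*(i) $|\operatorname{Tr}AZ|\le\|A\|\,\|Z\|_*$. In particular, $\|\rho[v]\|\ge|v|$ for every cluster $v$.*

*(ii) $D_\alpha(\rho^{\mathcal C}\|\sigma^{\otimes n})\ge D_2^{(\alpha)}(\rho^{\mathcal C}\|\sigma^{\otimes n})=\log(1+\chi^2)\ge\min\{\chi^2,1\}$.*

*(iii) If $f(x)=\operatorname{Tr}\rho^xZ$ on $\mathcal X$, then for every $S\subseteq[n]$,*
$$\Bigl|\operatorname{av}_{\mathcal C}\prod_{i\in S}f(x_i)-(\mathbb E_Pf)^{|S|}\Bigr|\le\chi\|Z\|_*^{|S|}.$$

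*Proof.* Part (i) is the Cauchy–Schwarz inequality. Since $\langle\sigma,A\rangle=\operatorname{Tr}A$, we have $\|\rho^{\mathcal C}\|^2=1+\chi^2$, and (ii) follows from Lemma 14. For (iii), apply (i) to $\rho^{\mathcal C}-\sigma^{\otimes n}$ and the operator that is $Z$ on the factors in $S$ and $\mathbb 1$ elsewhere. ∎

## 4 Mathematical Tools and Diophantine Estimates

Our codes sample whole clusters. A *decomposition of length $m$* is a finitely supported family of weights $\mu(v)\ge0$ on clusters in $\mathcal X^m$ such that $\sum_v\mu(v)v=P^{\otimes m}$. Set
$$\Xi=\sum_v\mu(v)\|\rho[v]\|^2,\qquad\Theta=\sum_v\mu(v)Q_\alpha(\rho[v]\|\sigma^{\otimes m}),$$
$$\xi=\frac{\log\Xi}m,\qquad\theta=\frac{\log\Theta}{m(\alpha-1)}.$$
The *trivial* decomposition into single words has $\xi=I_2^{(\alpha)}$ and $\theta=I_\alpha$.

**Proposition 2 (Cluster codes).** *Fix a decomposition. If $R>\max\{\xi,\theta\}$, there are codebooks with at most $2^{nR}$ words such that*
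$$D_\alpha(\rho^{\mathcal C}\|\sigma^{\otimes n})=O\bigl(2^{-n(R-\xi)}+2^{-n(\alpha-1)(R-\theta)}\bigr).$$
*If $R>\xi$, there are codebooks with at most $2^{nR}$ words such that $D_2^{(\alpha)}(\rho^{\mathcal C}\|\sigma^{\otimes n})\to0$.*

*Proof.* Tensor $\lfloor n/m\rfloor$ copies of the decomposition, and use the trivial one on the remaining positions. This gives a decomposition $\mu_n$ of length $n$ with $\Xi_n=O(2^{n\xi})$ and $\Theta_n=O(2^{n(\alpha-1)\theta})$.

Put $M_0=2^{nR-1}$ and $\sigma_n=\sigma^{\otimes n}$. Include $N_v$ copies of each cluster $v$, where the $N_v$ are independent Poisson variables with means $M_0\mu_n(v)$. Let
$$\Omega=M_0^{-1}\sum_vN_v\rho[v],\qquad w=\operatorname{Tr}\Omega.$$
The codebook has $M_0w$ words, and its output is $\Omega/w$ if $w>0$. We have $\mathbb E\Omega=\sigma_n$ and $\mathbb Ew=1$. Proposition 1(i) gives $\operatorname{Var}w\le\Xi_n/M_0\to0$.

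Apply Lemma 15 to $A_v=M_0^{-1}\sigma_n^{(s-1)/2}\rho[v]\sigma_n^{(s-1)/2}$, for which $B=\sigma_n^s$. It gives
$$\mathbb EQ_\alpha(\Omega\|\sigma_n)\le1+\Delta_n,\qquad\Delta_n=C_\alpha\bigl(\Xi_n/M_0+\Theta_n/M_0^{\alpha-1}\bigr).$$
The variable $Q_\alpha(\Omega\|\sigma_n)-w^\alpha$ is nonnegative, and its mean is at most $\Delta_n$ by Jensen's inequality. By the inequalities of Markov and Chebyshev, for large $n$ some outcome has $\frac12\le w\le2$ and $Q_\alpha(\Omega\|\sigma_n)-w^\alpha\le2\Delta_n$. For this outcome,
$$Q_\alpha(\Omega/w\|\sigma_n)\le1+2^{\alpha+1}\Delta_n.$$

For the second claim, use $\mathbb E\|\Omega\|^2=1+\Xi_n/M_0$ and apply the same selection to $\|\Omega\|^2-w^2\ge0$. ∎

In the rest of this section, $\mathcal X=\{0,a,b\}$, $t\in(0,1)$ and $\Lambda\ge2$. For $z\in\mathbb C$, set
$$u_z(0)=0,\qquad u_z(a)=1-z,\qquad u_z(b)=-z.$$
For a real vector $v$ on $\mathcal X^k$ and $S\subseteq[k]$, define the *moment polynomial*
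$$p_{v,S}(z)=\sum_xv(x)\prod_{i\in S}u_z(x_i).$$
It has degree at most $|S|$, and it has integer coefficients if $v$ is integral. We also use the seminorm $N$ given by
$$N(v)^2=\sum_{S\subseteq[k]}\Lambda^{|S|}p_{v,S}(t)^2=\sum_{x,y}v(x)v(y)\prod_{i=1}^k\bigl(1+\Lambda u_t(x_i)u_t(y_i)\bigr).\tag{2}$$

Liouville's argument limits cancellation at algebraic points.

**Lemma 3.** *Let $t$ be algebraic of degree $d\ge2$, and let $t'$ be a conjugate of $t$. There is $h=h(t)\ge1$ such that, for every cluster $v$ and set $S$ with $p_{v,S}(t')\ne0$,*
$$|p_{v,S}(t)|\ge h^{-|S|}|v|^{1-d}.$$

*Proof.* Let $t=t_1,\dots,t_d$ be the conjugates. Choose a positive integer $q$ such that $qt$ is an algebraic integer. Then $q^{|S|}p_{v,S}(t)$ is a nonzero algebraic integer, so
$$\prod_{i=1}^d\bigl|q^{|S|}p_{v,S}(t_i)\bigr|\ge1.$$
Also $|p_{v,S}(t_i)|\le|v|(1+|t_i|)^{|S|}$. Take $h=q^d\prod_{i\ge2}(1+|t_i|)$. ∎

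For the opposite direction, define
$$\Gamma=\begin{cases}\Lambda^{1/(2d)},&t\text{ algebraic of degree }d\ge2,\\2,&t\text{ rational or transcendental.}\end{cases}\tag{3}$$
Let $\|p\|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$.

**Lemma 4.** *Let $t$ be irrational. There is $B_0=B_0(t,\Lambda)\ge2$ such that, for every $l\ge0$, the real polynomials of degree at most $l$ are spanned by integer polynomials $p$ of degree at most $l$ satisfying*
$$\|p\|_1\le B_0\Gamma^l,\qquad\Lambda^{l/2}|p(t)|\le B_0\Gamma^l.\tag{4}$$

*Proof.* Finitely many values of $l$ can be handled by using monomials and enlarging $B_0$. For the others, it suffices to find coprime nonzero integer polynomials $F_1,F_2$ that satisfy (4) and have degrees $d_1+d_2\le l$. Indeed, multiplication by a power of $z$ preserves (4). The multiples of $F_1$ and of $F_2$ of degree at most $l$ span a space of dimension
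$$(l-d_1+1)+(l-d_2+1)-(l-d_1-d_2+1)=l+1.$$

Suppose $t$ is algebraic of degree $d$, and let $l\ge2d-1$. Take $F_1$ to be its minimal polynomial over $\mathbb Z$. Lemma 16 with $H=\lceil\Gamma^l\rceil$ gives a nonzero $F_2$ of degree less than $d$ such that
$$\|F_2\|_1\le2d\Gamma^l,\qquad\Lambda^{l/2}|F_2(t)|\le d\,\Gamma^{dl}H^{1-d}\le d\Gamma^l.$$
The two polynomials are coprime because $F_1$ is irreducible.

Suppose $t$ is transcendental. Let $H=2\lceil\Lambda\rceil$, and fix $k$ with $(k+1)H\le2^k$. After a change of sign if necessary, Lemma 16 gives an integer polynomial $f$ of degree at most $k$ with
$$\|f\|_1\le2^k,\qquad0<y:=f(t)\le\Lambda^{-k}.$$
In particular, $f$ is not constant. Put $j=\lfloor l/(2k)\rfloor$. Greedy expansion of $1$ in powers of $y$ gives integers $0\le c_i\le1/y$ with $0\le1-\sum_{i=1}^jc_iy^i\le y^j$. Set
$$F_1=f^j,\qquad F_2=1-\sum_{i=1}^jc_if^i.$$
These are coprime, since $F_2\equiv1\pmod f$, and their degrees are at most $l/2$. For $i=1,2$,
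$$\|F_i\|_1\le2y^{-1}2^{l/2},\qquad|F_i(t)|\le y^j\le\Lambda^{k-l/2}.$$
As $k$ and $y$ do not depend on $l$, this proves (4). ∎

These polynomials let us round a product distribution to integers while keeping all its moments small. Let $\nu=(\frac12,\frac t2,\frac{1-t}2)$ on $(0,a,b)$, and let $C_0=6/\min\{t,1-t\}$.

**Proposition 5 (Unbiased rounding).** *Let $t$ be irrational, and put $L_k=2B_0(C_0\Gamma)^k$. For every $k\ge0$ there is a finitely supported random cluster $v_k$ in $\mathcal X^k$ with $\mathbb Ev_k=L_k\nu^{\otimes k}$ such that, in every outcome,*
$$|v_k|\le N(v_k)\le2L_k.$$

*Proof.* Write $[x]$ for the point mass at $x$. Consider the basis
$$e_0=[0],\qquad e_1=[a]-[b],\qquad e_2=[0]-[b].$$
The pairs (total mass, $u_t$-moment) of these vectors are $(1,0)$, $(0,1)$ and $(0,t)$. For $w\in\{0,1,2\}^k$, let $e_w=\bigotimes_ie_{w_i}$, and let $j(w)$ count the twos in $w$. The entries of $e_w$ lie in $\{0,\pm1\}$. Moreover, $p_{e_w,S}(t)=t^{j(w)}$ if $S=\operatorname{supp}w$, and it is zero otherwise.

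Fix $S$ with $|S|=l$. The map $e_w\mapsto z^{j(w)}$ sends the span of $\{e_w:\operatorname{supp}w=S\}$ onto the polynomials of degree at most $l$. Its kernel is spanned by the differences $e_w-e_{w'}$ with $j(w)=j(w')$, and $N$ vanishes on these.

Choose one $e_w$ for each monomial, and use them to lift the polynomials of Lemma 4. The lift of $p$ has entries bounded by $\|p\|_1$, and its seminorm is $\Lambda^{l/2}|p(t)|$. Doing this for every $S$ and extracting a basis, we obtain a basis $b_1,\dots,b_{3^k}$ of $\mathbb R^{\mathcal X^k}$ consisting of integer vectors with
$$\|b_i\|_\infty\le B_0\Gamma^k,\qquad N(b_i)\le B_0\Gamma^k.$$

Write $L_k\nu^{\otimes k}=\sum_iy_ib_i$. Round each $y_i$ randomly to a neighbouring integer, preserving its mean, and call the resulting vector $v_k$. The rounding error is at most $B_0(3\Gamma)^k$ in both $\|\cdot\|_\infty$ and $N$.

Every entry of $L_k\nu^{\otimes k}$ is at least $2B_0(3\Gamma)^k$, so $v_k$ is positive. Since $\mathbb E_\nu u_t=0$, we have $N(\nu^{\otimes k})=1$, and hence $N(v_k)\le2L_k$. Finally, the term $S=\emptyset$ in (2) gives $|v_k|\le N(v_k)$. ∎

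## 5 Optimal Reliability Function of Quantum Soft Covering

### 5.1 Problem Statement and Main Results

The optimal reliability function of an ensemble $V$ is
$$E^\star(V,R)=\liminf_{n\to\infty}-\frac1n\log\min_{|\mathcal C|\le2^{nR}}D_\alpha(\rho^{\mathcal C}\|\sigma^{\otimes n}).$$
All bounds below also hold with $\limsup$. We write $E_{\rm iid}(V,R)$ for the expression (1).

Our example is a product of two ensembles. The first, $T$, is classical. Its input $j\in\{1,2,3\}$ is uniform, and its output is $\tau^j=\frac12(\mathbb 1-|j\rangle\langle j|)$ on $\mathbb C^3$. Direct computation gives
$$\langle\tau^j,\tau^{j'}\rangle=\tfrac34+\tfrac34\,\mathbf 1\{j=j'\},\qquad I_\alpha(T)=I_2^{(\alpha)}(T)=\log\tfrac32.\tag{5}$$

The second, $V=V_{t,\Lambda,\varepsilon}$, has a qubit output. Let $\kappa$ be the midpoint of the interval $(\max\{2,\alpha-1\},\alpha)$, and put
$$\delta=\varepsilon^{\kappa-1},\qquad\eta=\varepsilon^\kappa,\qquad\gamma=\sqrt{\Lambda\eta^{1-s}}.$$
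The prior on $(0,a,b)$ is $P=(1-\varepsilon,\ \varepsilon t,\ \varepsilon(1-t))$. The outputs are
$$\rho^0=|0\rangle\langle0|,\qquad\rho^x=\begin{pmatrix}1-\delta&\gamma u_t(x)\\\gamma u_t(x)&\delta\end{pmatrix}\quad(x=a,b).$$
These are states for small $\varepsilon$, because $\gamma^2/\delta=\Lambda\varepsilon^{1-\kappa s}\to0$. Their mean is $\sigma=\operatorname{diag}(1-\eta,\eta)$.

Set $W=W_{t,\Lambda,\varepsilon}=T\otimes V_{t,\Lambda,\varepsilon}$. Throughout this section,
$$\log\tfrac32<R<\tfrac12\log3,\qquad r=R-\log\tfrac32.\tag{6}$$

**Theorem 6.** *Let $\alpha>2$, let $R$ satisfy (6), and let $t\in(0,1)$. There are positive constants $c_t,C_t,\Lambda_t$, depending only on $t$, such that the following hold for every $\Lambda\ge\Lambda_t$ and all $0<\varepsilon<\varepsilon_0(\alpha,R,t,\Lambda)$.*

*(i) $R>I_\alpha(W)$, and as $\varepsilon\to0$,*
$$r-E_{\rm iid}(W,R)=\bigl(t(1-t)\log e+o(1)\bigr)\Lambda\varepsilon.$$

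*(ii) If $t$ is algebraic of degree $d\ge2$, then*
$$c_t\Lambda^{1/(2d)}\varepsilon\le r-E^\star(W,R)\le C_t\Lambda^{1/(2d)}\varepsilon.$$

*(iii) If $t$ is rational or transcendental, then*
$$0\le r-E^\star(W,R)\le C_t\varepsilon.$$

**Corollary 7.** *For every $\alpha>2$ and every $R$ satisfying (6), the function $E^\star(\cdot,R)$ on ensembles with nine inputs and a six-dimensional output is not definable.*

*Remark 1.* The proof uses only the ensembles $W$ with $\varepsilon\to0$. For these, $R-I_\alpha(W)\to r$, and $r$ may be chosen arbitrarily small. Their input entropy exceeds $\log3>2R$.

### 5.2 Optimal Reliability Function for $\alpha\in(2,\infty)$

We begin with estimates for the qubit ensemble. Limits in $\varepsilon$ are taken with $\alpha,t,\Lambda$ fixed. Define
$$Y=\delta^{-1}|1\rangle\langle1|,\qquad Z_z=\gamma^{-1}|1\rangle\langle0|+(t-z)Y.$$

**Lemma 8.** *The ensemble $V$ has the following properties.*

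*(i) $\|\rho^0\|^2=(1-\eta)^{-1}$, and $\langle\rho^x,\rho^y\rangle\to1+\Lambda u_t(x)u_t(y)$ as $\varepsilon\to0$.*

*(ii) $Q_\alpha(\rho^0\|\sigma)=(1-\eta)^{1-\alpha}$, and $Q_{\max}:=\max_xQ_\alpha(\rho^x\|\sigma)=o(1/\varepsilon)$.*

*(iii) $\operatorname{Tr}\rho^xY=\mathbf 1\{x\ne0\}$ and $\operatorname{Tr}\rho^xZ_z=u_z(x)$. For fixed $z$ and small $\varepsilon$, both $\|Y\|_*$ and $\|Z_z\|_*$ are at most $\varepsilon^{-\kappa}$.*

*(iv) Let $t,t',d,h$ be as in Lemma 3, and put $\Gamma_0=(\sqrt\Lambda/h)^{1/d}$. If a cluster $v$ has $p_{v,S}(t')\ne0$, then $\|\rho[v]\|\ge\Gamma_0^{|S|}$.*

*Proof.* For (i), expand
$$\langle\rho^x,\rho^y\rangle=\frac{\rho^x_{00}\rho^y_{00}}{1-\eta}+\frac{\rho^x_{11}\rho^y_{11}}\eta+\Lambda u_t(x)u_t(y)\bigl[(1-\eta)^{-s}+\eta^{1-2s}(1-\eta)^{s-1}\bigr].$$
Now use $\delta^2/\eta=\varepsilon^{\kappa-2}\to0$ and $s<\frac12$.

For (ii), we have $Q_\alpha(\rho^x\|\sigma)\le(\operatorname{Tr}\rho^x\sigma^{s-1})^\alpha=O(\varepsilon^{\kappa-\alpha})$, and $\kappa>\alpha-1$.

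The traces in (iii) are immediate. The norm bounds follow from $\|Y\|_*=\varepsilon^{1-\kappa/2}$ and $\|Z_t\|_*\le\Lambda^{-1/2}$.

For (iv), test $\rho[v]$ against $Z_t$ on $S$ and $\mathbb 1$ elsewhere. Proposition 1(i) and Lemma 3 give
$$\|\rho[v]\|\ge\Lambda^{|S|/2}|p_{v,S}(t)|\ge\Gamma_0^{d|S|}|v|^{1-d}.$$
Multiply this by $\|\rho[v]\|^{d-1}\ge|v|^{d-1}$ and take the $d$-th root. ∎

The next proposition supplies the decompositions for achievability.

**Proposition 9.** *Let $t\in(0,1)$ and $\Lambda\ge2$. For small $\varepsilon$, the ensemble $V$ has a decomposition with $\xi\le C_t'\Gamma\varepsilon$ and $\theta\le o(1)$ as $\varepsilon\to0$. Here $\Gamma$ is given by (3), and $C_t'$ depends only on $t$.*

*Proof.* If $t=p/q$ is rational, take $m=1$. Give weight $1-\varepsilon$ to $[0]$ and weight $\varepsilon/q$ to $p[a]+(q-p)[b]$. The second cluster has zero $u_t$-moment. Lemma 8 therefore gives $\Xi=1+(q-1)\varepsilon+o(\varepsilon)$ and $\Theta\to1$.

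Now let $t$ be irrational. Put $\lambda=\ln(9B_0)$ and $m=\lfloor\lambda/(2\varepsilon)\rfloor$. Since $P=(1-2\varepsilon)[0]+2\varepsilon\nu$,
$$P^{\otimes m}=\sum_{J\subseteq[m]}(2\varepsilon)^{|J|}(1-2\varepsilon)^{m-|J|}\,\nu^{\otimes J}\otimes[0]^{\otimes J^c}.$$
For $|J|=k$, substitute $\nu^{\otimes J}=\mathbb Ev_k/L_k$ from Proposition 5. This is a decomposition of length $m$. The clusters $v_k$ do not depend on $\varepsilon$.

Using $\binom mk(2\varepsilon)^k\le\lambda^k/k!$ and $(1-2\varepsilon)\|\rho^0\|^2\le1$, we obtain
$$\Xi\le\sum_{k\ge0}\frac{\lambda^k}{k!}\,\frac{\mathbb E\|\rho[v_k]\|^2}{L_k}.$$
By Lemma 8(i) and (2), $\|\rho[v_k]\|^2\to N(v_k)^2\le4L_k^2$ for each $k$. For small $\varepsilon$, the triangle inequality also gives $\|\rho[v_k]\|^2\le4L_k^2(2+\Lambda)^k$ for all $k$. Dominated convergence yields
$$\limsup_{\varepsilon\to0}\Xi\le\sum_{k\ge0}\frac{\lambda^k}{k!}4L_k=8B_0e^{\lambda C_0\Gamma}.$$
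Thus $\Xi\le e^{\lambda(1+C_0\Gamma)}$ and $m\ge\lambda/(3\varepsilon)$ for small $\varepsilon$. It follows that
$$\xi\le3(1+C_0\Gamma)\,\varepsilon\log e.$$

The Schatten triangle inequality gives $Q_\alpha(\rho[v_k]\|\sigma^{\otimes k})\le(2L_k)^\alpha Q_{\max}^k$. Also $(1-2\varepsilon)(1-\eta)^{1-\alpha}\le1$ for small $\varepsilon$. Hence
$$\Theta\le2^\alpha(2B_0)^{\alpha-1}\bigl(1+2\varepsilon Q_{\max}(C_0\Gamma)^{\alpha-1}\bigr)^m.$$
Since $m\to\infty$ and $\varepsilon Q_{\max}\to0$, we get $\theta\le o(1)$. ∎

For the converse, the factor $T$ reduces arbitrary codebooks to clusters.

**Lemma 10.** *Let $V'$ be any ensemble. Let $\mathcal C$ be a codebook for $T\otimes V'$ with $M\le\frac12\,3^{n/2}$ words, and let $\chi$ be as in Proposition 1. Suppose that $G\ge1$ and that every partition of the $V'$-components of its words into clusters $v_i$ satisfies*
$$\sum_i\|\rho[v_i]\|^2\ge GM.$$
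*Then $\chi^2\ge G(3/2)^n/(4M)$. The hypothesis on partitions always holds with $G=1$.*

*Proof.* Let $U\subseteq[n]$ contain each index independently with probability $\frac14$. By (5), for words $j,j'\in\{1,2,3\}^n$,
$$\langle\tau^j,\tau^{j'}\rangle=\mathbb E_U\bigl[3^{|U|}\mathbf 1\{j_U=j'_U\}\bigr].$$
For each $U$, partition the codewords according to $j_U$. Then
$$1+\chi^2=\mathbb E_UF_U,\qquad F_U=3^{|U|}M^{-2}\sum_i\|\rho[v_i]\|^2.$$
There are at most $3^{|U|}$ parts, and $\|\rho[v_i]\|\ge|v_i|$. So $F_U\ge1$ by the Cauchy–Schwarz inequality.

The hypothesis gives $F_U\ge3^{|U|}G/M$, which is at least $2$ when $|U|\ge n/2$. Therefore
$$\chi^2\ge\frac G{2M}\,\mathbb E_U\bigl[3^{|U|}\mathbf 1\{|U|\ge n/2\}\bigr]=\frac G{2M}\Bigl(\frac34\Bigr)^n\sum_{k\ge n/2}\binom nk\ge\frac G{4M}\Bigl(\frac32\Bigr)^n.$$
The last assertion follows from $\|\rho[v]\|^2\ge|v|^2\ge|v|$. ∎

An accurate codebook must also reproduce the moments of $P$ at a conjugate $t'$, and these are nonzero. This forces many of its words into clusters to which Lemma 8(iv) applies.

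**Proposition 11.** *Let $t$ be algebraic of degree $d\ge2$, with a conjugate $t'\ne t$. Put*
$$A=1+|t'|,\qquad\beta=\frac{|t-t'|^2}{9A^2},\qquad\zeta=\frac{\beta\Gamma_0}2.$$
*If $\zeta\ge2$, then $E^\star(W,R)\le r-\zeta\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* Take $n$ large, and put $\ell=\lfloor\zeta\varepsilon n\rfloor\ge\varepsilon n$. Let $\mathcal C$ be a codebook for $W$ with $M\le2^{nR}$ words. Write $x$ for the $V$-component of a word, and $|x|$ for its number of nonzero letters. Assume first that
$$\chi\le\varepsilon^{2(\kappa+1)\ell}.\tag{7}$$

***Moments of the codebook.*** Define
$$b_k=\binom nk\varepsilon^k,\qquad\Phi(x)=\sum_{|S|=\ell}\prod_{i\in S}u_{t'}(x_i).$$
Apply Proposition 1(iii) to $\mathbb 1\otimes Z_{t'}$ and $\mathbb 1\otimes Y$, and sum over $S$. Since $\mathbb E_Pu_{t'}=\varepsilon(t-t')$, Lemma 8(iii) and (7) give, for small $\varepsilon\le|t-t'|/2$,
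$$|\operatorname{av}_{\mathcal C}\Phi|\ge\tfrac12b_\ell|t-t'|^\ell,\qquad\operatorname{av}_{\mathcal C}\binom{|x|}k\le2b_k\quad(k\le2\ell).\tag{8}$$
At most $3^k$ ordered pairs of sets have a given union of size $k$. Hence
$$|\Phi(x)|^2\le A^{2\ell}\binom{|x|}\ell^2\le(9A^2)^\ell\sum_{k=\ell}^{2\ell}\binom{|x|}k.$$
The sequence $b_k$ is nonincreasing for $k\ge\varepsilon n$. Thus
$$\operatorname{av}_{\mathcal C}|\Phi|^2\le2(\ell+1)(9A^2)^\ell b_\ell.\tag{9}$$

***Active clusters.*** Partition the $V$-components into clusters in any way. Call a cluster $v$ *active* if $p_{v,S}(t')\ne0$ for some $S$ of size $\ell$. Every other cluster satisfies $\sum_xv(x)\Phi(x)=0$.

Let $\varphi$ be the fraction of words that lie in active clusters. The Cauchy–Schwarz inequality, (8) and (9) give
$$\varphi\ge\frac{|\operatorname{av}_{\mathcal C}\Phi|^2}{\operatorname{av}_{\mathcal C}|\Phi|^2}\ge\frac{b_\ell\beta^\ell}{8(\ell+1)}.$$
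By Lemma 8(iv) and Proposition 1(i), an active cluster has $\|\rho[v]\|^2\ge|v|\Gamma_0^\ell$. Also $b_\ell\ge(\varepsilon n/\ell)^\ell\ge\zeta^{-\ell}$. Therefore
$$\sum_i\|\rho[v_i]\|^2\ge M\varphi\Gamma_0^\ell\ge\frac{2^\ell}{8(\ell+1)}\,M.$$

***The exponent.*** For large $n$, Lemma 10 applies with $G=2^\ell/(8(\ell+1))$. So, whether or not (7) holds,
$$\chi^2\ge\min\Bigl\{\varepsilon^{4(\kappa+1)\ell},\ \frac{2^{\ell-nr}}{32(\ell+1)}\Bigr\}.$$
Proposition 1(ii) now gives
$$E^\star(W,R)\le\max\bigl\{4(\kappa+1)\zeta\varepsilon\log(1/\varepsilon),\ r-\zeta\varepsilon\bigr\}.$$
For small $\varepsilon$, the second term is the larger. ∎

*Proof of Theorem 6.* Lemma 8 gives
$$2^{I_2^{(\alpha)}(V)}=1+\Lambda t(1-t)\varepsilon+o(\varepsilon),\qquad I_\alpha(V)\to0.$$
Since $(\alpha-1)r>r$, the first term of (1) is the minimum for $W$ when $\varepsilon$ is small. This proves (i).

Tensor the decomposition of Proposition 9 with the trivial decomposition of $T$ of the same length. This adds $\log\frac32$ to both $\xi$ and $\theta$. Proposition 2 then gives $E^\star(W,R)\ge r-C_t'\Gamma\varepsilon$ for small $\varepsilon$. These are the upper bounds on the loss in (ii) and (iii).

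Lemma 10 with $G=1$ and Proposition 1(ii) give $E^\star(W,R)\le r$, which completes (iii). Finally, in Proposition 11 we have $\zeta=c_t\Lambda^{1/(2d)}$ with $c_t=\beta h^{-1/d}/2$. Choose $\Lambda_t\ge2$ so that $\zeta\ge2$ for $\Lambda\ge\Lambda_t$. This completes (ii). ∎

*Proof of Corollary 7.* The map $(t,\Lambda,\varepsilon)\mapsto W_{t,\Lambda,\varepsilon}$ is definable. If $E^\star(\cdot,R)$ were definable, so would be the set of $t\in(0,1)$ satisfying
$$\exists C\ \exists\Lambda_0\ge2\ \ \forall\Lambda\ge\Lambda_0\ \ \exists\varepsilon_0>0\ \ \forall\varepsilon\in(0,\varepsilon_0):\quad E^\star(W_{t,\Lambda,\varepsilon},R)\ge r-C\varepsilon.$$
By Theorem 6, this set consists exactly of the rational and the transcendental numbers in $(0,1)$. Both it and its complement are dense in $(0,1)$, contradicting Lemma 17. ∎

### 5.3 Nonnegative Gram Matrices

The Gram matrix $(\langle\rho^x,\rho^y\rangle)$ is entrywise nonnegative if the outputs commute or if $\alpha=2$. In those cases the preceding method gives a converse that matches the first term of (1).

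**Proposition 12.** *Let $\alpha\ge2$, let $R$ satisfy (6), and let $V'$ have an entrywise nonnegative Gram matrix. Put $f(x)=\|\rho^x\|^2-1$, and assume that $\bar f=\mathbb E_Pf>0$. Suppose that $f(x)=\operatorname{Tr}\rho^xZ$ for an operator $Z$ with*
$$2\bar f\log(\|Z\|_*/\bar f)\le r-I_2^{(\alpha)}(V').$$
*Then $E^\star(T\otimes V',R)\le R-I_2^{(\alpha)}(T\otimes V')$.*

*Proof.* We have $f\ge0$ and $\|Z\|_*\ge\bar f$. Dropping cross terms, every partition of a codebook into clusters satisfies
$$\sum_i\|\rho[v_i]\|^2\ge M\operatorname{av}_{\mathcal C}\prod_{k=1}^n(1+f(x_k)).$$
Choose $\ell$ to maximize $\binom n\ell\bar f^\ell$. Then $\ell\le\bar fn$, and the maximum is at least $(1+\bar f)^n/(n+1)$.

Suppose $\chi\le\frac12(\bar f/\|Z\|_*)^\ell$. Expand the product and keep the terms of degree $\ell$. Proposition 1(iii) shows that, for large $n$, Lemma 10 applies with $G=(1+\bar f)^n/(2n+2)$. Since $\log(1+\bar f)=I_2^{(\alpha)}(V')$, this case and its complement together give
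$$E^\star(T\otimes V',R)\le\max\bigl\{2\bar f\log(\|Z\|_*/\bar f),\ r-I_2^{(\alpha)}(V')\bigr\}.$$
The hypothesis selects the second term. ∎

*Remark 2.* Keep the prior of $V_{t,\Lambda,\varepsilon}$, but replace its outputs by three linearly independent probability vectors that do not depend on $\varepsilon$. Choose $\rho^0$ of full support, and choose $\rho^a,\rho^b$ so that the classical $\chi^2$-divergence of $\rho^x$ from $\rho^0$ is $\Lambda u_t(x)^2$.

For this ensemble $V'$, we have $\bar f=\Lambda t(1-t)\varepsilon+O(\varepsilon^2)$ and $I_\alpha(V')\to0$. By linear independence, $Z$ can be taken bounded as $\varepsilon\to0$. Propositions 2 and 12 then give
$$E^\star(T\otimes V',R)=E_{\rm iid}(T\otimes V',R)$$
for $\alpha>2$, every $t$, and small $\varepsilon$. Random codebooks suffer the same first-order loss as in Theorem 6(i), but here no codebook recovers any of it.

## 6 Resolvability under the Mixed-Order Divergence

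### 6.1 Problem Statement and Main Result

Let $R_{\rm mix}(V)$ be the infimum of the rates $R$ for which some codebooks with at most $2^{nR}$ words satisfy
$$D_2^{(\alpha)}(\rho^{\mathcal C}\|\sigma^{\otimes n})\to0.$$
For commuting outputs this is classical order-two resolvability. By Yu and Tan [7, Theorem 2], it then equals $\min_{P'}\sum_xP'(x)D_2(\rho^x\|\sigma)$, where $P'$ ranges over priors with mean output $\sigma$.

**Theorem 13.** *Let $\alpha>2$, $t\in(0,1)$ and $\Lambda\ge2$. For all sufficiently small $\varepsilon$, the ensemble $V=V_{t,\Lambda,\varepsilon}$ satisfies the following.*

*(i) If $t$ is rational or transcendental, then $R_{\rm mix}(V)\le C_t\varepsilon$, with $C_t$ depending only on $t$.*

*(ii) If $t$ is algebraic of degree $d$ and has a real conjugate outside $[0,1]$, then*
$$R_{\rm mix}(V)\ge\frac\varepsilon{2d}\log\frac\Lambda{h(t)^2}.$$

*Consequently, $R_{\rm mix}$ is not definable on ensembles with three inputs and a qubit output.*

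### 6.2 Resolvability for $\alpha\in(2,\infty)$

*Proof of Theorem 13.* Part (i) follows from Propositions 2 and 9.

The bound in (ii) equals $\varepsilon\log\Gamma_0$, so we may assume $\Gamma_0>1$. Take codebooks with $M\le2^{nR}$ words and $\chi\to0$. Apply Proposition 1(iii) to $Y$ with $|S|=1$. It shows that the average number of nonzero letters per word is $(\varepsilon+o(1))n$. Some word therefore has a support $S$ of size at least $(\varepsilon-o(1))n$.

Regard the whole codebook as one cluster $v$, and let $t'$ be a real conjugate outside $[0,1]$. The numbers $1-t'$ and $-t'$ are nonzero and have the same sign. So all nonzero terms of $p_{v,S}(t')$ have the same sign, and the chosen word contributes one of them. Hence $p_{v,S}(t')\ne0$, and Lemma 8(iv) gives
$$M\sqrt{1+\chi^2}=\|\rho[v]\|\ge\Gamma_0^{|S|}.$$
This proves (ii).

Suppose $R_{\rm mix}$ were definable. As in Corollary 7, consider the set of $t$ for which some $C$ satisfies $R_{\rm mix}(V_{t,\Lambda,\varepsilon})\le C\varepsilon$ for all large $\Lambda$ and then all small $\varepsilon$. This set would be definable. By (i), it contains $\mathbb Q\cap(0,1)$. By (ii), it misses $(\mathbb Q+\sqrt2)\cap(0,1)$, since each such $t$ has the conjugate $t-2\sqrt2<0$. This contradicts Lemma 17. ∎

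*Remark 3.* The proof of Theorem 13 uses none of the estimates on $Q_\alpha$. It needs only $0\le s<\frac12$, $\kappa>2$ and $\kappa s<1$. With $s=0$ and $\kappa=3$, it gives the same conclusions for the order-two Petz divergence $\log\operatorname{Tr}\rho^2\sigma^{-1}$.

## 7 Conclusion and Discussion

For the ensembles $W_{t,\Lambda,\varepsilon}$, at the rates (6) and with large $\Lambda$ and small $\varepsilon$, we have found to what order the mixed-order loss of [1] can be reduced. Cancellation removes all but $O(\varepsilon)$ of it unless $t$ is an algebraic irrational. In that case the algebraic degree fixes what remains. This dependence prevents any definable formula from replacing (1) for optimal codebooks when $\alpha>2$.

Four questions are left open.

1. Does $(r-E^\star)/\varepsilon$ converge as $\varepsilon\to0$? Theorem 6 does not give sharp constants.
2. Does a single-letter formula exist if messages may be nonuniform, as in the formulations of [9]? Our converse relies on integer multiplicities.
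3. Is the optimal exponent of quantum privacy amplification definable for $\alpha>2$? Our argument does not cover it, because the words in a bin can have different probabilities.
4. Is $E^\star$ computable? Corollary 7 excludes formulas with bounded auxiliary systems, but it does not exclude regularized formulas or approximation algorithms.

## Appendix A Auxiliary Lemmas

**Lemma 14** ([1, Proposition 3]). *For $\alpha\ge2$ and states $\rho,\sigma$, we have $D_2^{(\alpha)}(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)$.*

**Lemma 15.** *Let $\alpha>2$. Let $A_i\ge0$ be finitely many matrices, and let $N_i$ be independent Poisson variables with means $\mu_i$. Put $B=\sum_i\mu_iA_i$. Then, with $C_\alpha$ depending only on $\alpha$,*
$$\mathbb E\operatorname{Tr}\Bigl(\sum_iN_iA_i\Bigr)^\alpha\le\operatorname{Tr}B^\alpha+C_\alpha\sum_i\mu_i\bigl(\operatorname{Tr}A_i^2B^{\alpha-2}+\operatorname{Tr}A_i^\alpha\bigr).$$

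*Proof.* The upper bound in [1, Proposition 15] concerns independent Bernoulli variables $N_i$ with a common mean $q\in(0,1)$. With $B=q\sum_iA_i$, it bounds $\mathbb E\operatorname{Tr}(\sum_iN_iA_i)^\alpha-\operatorname{Tr}B^\alpha$ by a constant depending only on $\alpha$ times $X_1+\sqrt{X_1X_2}+2X_2$, where
$$X_1=q\sum_i\operatorname{Tr}A_i^2B^{\alpha-2},\qquad X_2=q\sum_i\operatorname{Tr}A_i^\alpha.$$
Use $\sqrt{X_1X_2}\le X_1+X_2$, and apply the bound to $\lfloor\mu_i/q\rfloor$ copies of each $A_i$. As $q\to0$, the binomial counts converge in law to the Poisson variables, and the deterministic terms converge. Fatou's lemma gives the claim. ∎

**Lemma 16 (Dirichlet).** *Let $t\in(0,1)$, and let $k,H\ge1$ be integers. There is a nonzero integer polynomial $p$ of degree at most $k$ with $\|p\|_1\le(k+1)H$ and $|p(t)|\le(k+1)H^{-k}$.*

*Proof.* The $(H+1)^{k+1}$ polynomials of degree at most $k$ with coefficients in $\{0,\dots,H\}$ take values in $[0,(k+1)H]$ at $t$. Two of these values differ by at most $(k+1)H^{-k}$. Subtract the two polynomials. ∎

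**Lemma 17** (Wilkie [16]). *Every subset of $\mathbb R$ that is definable with real constants in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.*
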